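\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[title]{appendix}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{\bf Unit-Free Synthetic Controls with Multiple Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic control (SC) matched on $K$ outcomes must trade off errors measured in different units. We ask how well this can be done by a criterion that ranks SCs by their own pre-treatment errors and is unaffected by the units. In a Gaussian factor model with interior optimal weights, we find the best attainable excess mean squared error as $K$ grows, for every number $J$ of donors and $T_0$ of pre-treatment periods. With known scales its order is $1/(KT_0)$. Over all unit-free criteria, the optimal order is $K^{-2/3}$ when $T_0=1$, $(\log K)/K$ when $T_0=2$, and $K^{-2/T_0}$ when $3\le T_0<J$. In the remaining case, exactly two periods per outcome are lost.
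\end{abstract}

\noindent{\it Keywords:} Synthetic control; Multiple outcomes; Incidental parameters; Cube-root asymptotics

\noindent{\it JEL codes:} C13, C33, D71

\section{Introduction}

The synthetic control (SC) method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) predicts the untreated outcome of a treated unit by the weighted average of donors that fits it best before the treatment. Tian, Lee and Panchenko (2023) fit one set of weights to $K$ related outcomes. They show that outcomes can stand in for time: under perfect fit, their bias bound depends on the product $KT_0$. In their study of German reunification, a single year of data on patents, electricity, prices and other variables replaces three decades of GDP.

Errors in patents and errors in prices cannot simply be added, so they suggest standardizing each outcome in each period. This has a side effect. Take one period and two outcomes, with the treated unit at $(0,0)$ and donors at $(1,0)$ and $(0,1)$. Each donor receives weight $1/2$. Now add a donor at $(y,2)$ with $y\ge2$. It receives zero weight, but it inflates the standard deviation of the first outcome, and the weight on the first donor tends to one as $y\to\infty$. Had we added $(2,y)$, that weight would have tended to zero. Which of two SCs fits better is decided by a donor that neither of them uses.

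This raises a question. If SCs are ranked only by their own $K$ root mean squared prediction errors (RMSPEs), in a way that does not depend on the units of measurement, can outcomes still stand in for time?

Our contribution is to answer this question with matching upper and lower bounds for every $J$ and $T_0$. A unit-free criterion can recover the optimal weights, even from one period. However, outcomes and periods are no longer interchangeable. With one period the weights converge at best at a cube-root rate. Between $T_0=2$ and $T_0=J-1$, each additional period makes the best rate slower. Once $T_0\ge\max(3,J)$, the effective sample size is $K(T_0-2)$. The lower bounds cover all monotone unit-free rankings, including those that are discontinuous, treat outcomes asymmetrically, or have no numerical representation.

The closest work on SCs is Sun, Ben-Michael and Feller (2025). They bound the bias of concatenated and averaged weights under imperfect fit, recommend standardizing the outcomes, and leave the effect of estimating the scales to future work. Abadie and Shang (2026) characterize the donor weights that can be attained as the weighting of the predictors varies. Our benchmark is the limit of the SC weights under imperfect fit, studied by Ferman and Pinto (2021).

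We also draw on two older literatures. That scale invariance leads to weighted products is familiar from Nash (1950), Roberts (1980) and Tsui and Weymark (1997). Lemma~\ref{lem:tiers} adapts this idea to keep track of exact fits. The loss of two observations per unknown variance was found by Neyman and Scott (1948) for the maximum likelihood estimator of a common mean, and our long-panel limit law is a regression version of their calculation. To our knowledge, the three short-panel rates and the lower bounds over all unit-free criteria are new.

Section~\ref{sec:theory} gives the framework and the optimal rates. Section~\ref{sec:std} considers estimators that take their scales from the donor pool. Section~\ref{sec:con} concludes with guidance for applied work. The proofs are in Appendix~A.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Outcomes in unknown units}

Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are never treated. We fix $J\ge2$ and $T_0\ge1$ and let $K\to\infty$. The untreated outcomes are
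\begin{equation}\label{eq:model}
Y^0_{it,k}=\delta_{t,k}+\sigma_k\left(\mu_i'\lambda_{t,k}+\varepsilon_{it,k}\right),
\end{equation}
where the predictors $\mu_i$, the time effects $\delta_{t,k}$ and the scales $\sigma_k>0$ are unknown constants.

\begin{condition}\label{c1}
The variables $\lambda_{t,k}\sim N(0,\Omega)$ and $\varepsilon_{it,k}\sim N(0,\nu_i)$, with $\nu_i>0$, are mutually independent.
\end{condition}

The gap vectors $g_{t,k}=(Y^0_{1t,k}-Y^0_{jt,k})_{j=2}^{J+1}$ are then independent $N(0,\sigma_k^2\Sigma)$ for a positive definite $\Sigma$. Let $\cW$ be the simplex of donor weights. For $t>T_0$, the SC estimator of the treatment effect with weights $w\in\cW$ has error $w'g_{t,k}$ and mean squared error $\sigma_k^2w'\Sigma w$. The same weights $w^*=\arg\min_{w\in\cW}w'\Sigma w$ are therefore optimal for every outcome. We measure performance by the relative excess mean squared error
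\[
\cE(w)=\frac{w'\Sigma w}{w^{*\prime}\Sigma w^*}-1 .
\]

\begin{condition}\label{c2}
Every entry of $w^*$ is positive.
\end{condition}

This holds, for example, when the $\nu_i$ are equal and $\mu_1$ is close enough to the average of the donors' predictors.

The pre-treatment RMSPE of outcome $k$ is
\[
R_k(w)=\Big\{\frac1{T_0}\sum_{t=1}^{T_0}(w'g_{t,k})^2\Big\}^{1/2},
\]
and we write $R(w)=(R_1(w),\dots,R_K(w))$. If the scales were known, we could minimize $\sum_kR_k(w)^2/\sigma_k^2$. This is the estimator of Tian et al.\ (2023) with ideal standardization, and ordinary least squares theory gives
\begin{equation}\label{eq:oracle}
KT_0\,\cE(\hat w)\xrightarrow{d}\chi^2_{J-1}.
\end{equation}

\subsection{Unit-free criteria and their optimal rates}

We read $y\preceq y'$ as ``the RMSPE vector $y$ fits at least as well as $y'$'', and write $\prec$ for strict preference and $\circ$ for the entrywise product.

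\begin{definition}\label{def}
A \emph{unit-free criterion} is a complete and transitive relation $\preceq$ on $[0,\infty)^K$ such that
\begin{enumerate}
\item[1)] $y\prec y'$ whenever $y\le y'$ entrywise and $y\ne y'$;
\item[2)] $y\preceq y'$ implies $\sigma\circ y\preceq\sigma\circ y'$ for all $\sigma\in(0,\infty)^K$.
\end{enumerate}
An estimator $\hat w\in\cW$ \emph{minimizes} the criterion if $R(\hat w)\preceq R(w)$ for all $w\in\cW$.
\end{definition}

Under such a criterion, the comparison of two SCs depends neither on the units nor on donors that they do not use. Define
\[
r_K=\begin{cases}
K^{-1/3}, & T_0=1,\\
\{(\log K)/K\}^{1/2}, & T_0=2,\\
K^{-1/T_0}, & 3\le T_0<J,\\
K^{-1/2}, & T_0\ge\max(3,J).
\end{cases}
\]

\begin{prop}\label{p:lower}
Suppose that Conditions \ref{c1} and \ref{c2} hold. For each $K$, let $\hat w$ minimize a nonrandom unit-free criterion, which may depend on $\Sigma$. Then, for every positive sequence $\eta=o(r_K)$,
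\[
\P\{\cE(\hat w)\le\eta^2\}\to0 .
\]
If $T_0\ge\max(3,J)$, then moreover, for every $z>0$,
\[
\limsup_{K\to\infty}\P\{K(T_0-2)\,\cE(\hat w)\le z\}\le\P(\chi^2_{J-1}\le z).
\]
\end{prop}

A natural candidate for attaining these bounds is the geometric mean of the RMSPEs. It has the right target, because $\E\log R_k(w)$ equals $\frac12\log\{1+\cE(w)\}$ plus a constant. When $T_0<J$, however, individual outcomes can be fitted exactly, and every such fit makes the geometric mean zero. We therefore let some outcomes supply the exact fits and let the others choose among them.

Let $\mathbb K_1=\{1,\dots,\lfloor K/2\rfloor\}$ if $T_0<J$ and $\mathbb K_1=\emptyset$ otherwise, and let $\mathbb K_2$ contain the remaining outcomes. The \emph{split criterion} prefers the vector $y$ with more zeros in $\mathbb K_1$. It breaks ties in favor of the smaller $\prod_{k\in\mathbb K_2}y_k$, and any remaining ties lexicographically. It satisfies Definition~\ref{def}, and a minimizer exists because each stage leaves a nonempty compact set of weights. For $T_0\ge J$ it minimizes the geometric mean.

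\begin{prop}\label{p:upper}
Suppose that Conditions \ref{c1} and \ref{c2} hold, and let $\hat w$ minimize the split criterion. Then $\cE(\hat w)=O_p(r_K^2)$. If $T_0\ge\max(3,J)$, then
\[
K(T_0-2)\,\cE(\hat w)\xrightarrow{d}\chi^2_{J-1}.
\]
\end{prop}

Two forces explain the rates. The first is noise. When the weights move a small distance $\theta$, the change in $\log R_k$ has standard deviation of order $\theta^{1/2}$ for $T_0=1$, $\theta\{\log(1/\theta)\}^{1/2}$ for $T_0=2$, and $\theta$ for $T_0\ge3$. Averaging divides this by $K^{1/2}$, while the signal is of order $\theta^2$. For $T_0=1$ this is the balance behind the cube-root rates of Kim and Pollard (1990).

The second force is the attraction of exact fits. When $T_0<J$, a unit-free criterion that gives weight to many outcomes ends up fitting at least one outcome exactly. The exact fit nearest to $w^*$ lies at a distance of order $K^{-1/T_0}$. This is why additional periods can hurt.\footnote{One could recover the rate for $T_0=2$ by discarding periods, but the resulting ranking could prefer an SC whose full-sample RMSPE is larger for every outcome.}

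\subsection{Demeaned outcomes}

Suppose that $T_0\ge2$, that constants $\alpha_{i,k}$ are added to \eqref{eq:model}, and that each series is demeaned over the pre-treatment periods. An orthogonal transformation turns the demeaned gaps of outcome $k$ into $T_0-1$ independent $N(0,\sigma_k^2\Sigma)$ vectors, which are independent of the pre-treatment means. Every mean squared error is multiplied by $1+1/T_0$, so $\cE$ is unchanged. Both propositions thus hold with $T_0-1$ in place of $T_0$. For example, with 29 donors and ten demeaned periods, dimensions used in the simulations of Tian et al.\ (2023), the optimal order of $\cE$ under our conditions is $K^{-2/9}$.

\section{Standardizing with the Donor Pool}\label{sec:std}

Proposition~\ref{p:lower} shows that for $T_0<\max(3,J)$, the order $1/K$ requires more than a unit-free ranking of the RMSPEs. This supports taking the scales from the donor pool, as Tian et al.\ (2023) suggest. Dividing by the cross-sectional standard deviation, however, does not in general recover $w^*$.

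\begin{prop}\label{p:sd}
Suppose that Conditions \ref{c1} and \ref{c2} hold with one factor and $\Omega=\nu_1=\dots=\nu_{J+1}=1$. Let $\bar\mu$ be the average of the donors' predictors, and assume that $\mu_1\ne\bar\mu$ and $S_\mu=\sum_{j\ge2}(\mu_j-\bar\mu)^2>0$. Let $\hat w$ minimize the sum of squared gaps after each outcome in each period is divided by its standard deviation across the $J+1$ units. Then, for some $\kappa\in(0,1)$,
\[
\mu_1-\sum_{j\ge2}\hat w_j\mu_j\xrightarrow{p}\frac{\mu_1-\bar\mu}{1+\kappa S_\mu},
\qquad\text{whereas}\qquad
\mu_1-\sum_{j\ge2}w^*_j\mu_j=\frac{\mu_1-\bar\mu}{1+S_\mu}.
\]
Moreover, $\cE(\hat w)$ converges in probability to a positive constant.
\end{prop}

The standard deviation is large when the factor is large, so standardizing down-weights the observations that say most about the predictors. A known method avoids this. The estimator of Tyler (1987) solves
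\[
\hat\Sigma=\frac{J}{KT_0}\sum_{k=1}^K\sum_{t=1}^{T_0}\frac{g_{t,k}g_{t,k}'}{g_{t,k}'\hat\Sigma^{-1}g_{t,k}},\qquad \operatorname{tr}\hat\Sigma=1 .
\]
It does not depend on the $\sigma_k$, and Tyler shows that for independent $N(0,\Sigma)$ vectors it estimates $\Sigma/\operatorname{tr}\Sigma$ at the parametric rate. By Condition~\ref{c2} and the delta method, minimizing $w'\hat\Sigma w$ gives $\cE(\hat w)=O_p(1/K)$ for every $T_0$. This is the usual multiple-outcome SC with $(g_{t,k}'\hat\Sigma^{-1}g_{t,k})^{1/2}$ in place of the standard deviation. It escapes Proposition~\ref{p:lower} because every donor enters the scales.

\section{Conclusion}\label{sec:con}

We have found the statistical cost of judging an SC by its own errors when the outcomes have no common unit. Compared with \eqref{eq:oracle}, the cost is two periods per outcome in long panels and a slower rate in short ones. The results assume independent Gaussian outcomes, a fixed donor pool and interior optimal weights. We have not determined the rates when $w^*$ has zero entries.

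Within this model, the results suggest the following for applied work. When $T_0\ge\max(3,J)$, the geometric mean of the RMSPEs needs no standardization and is asymptotically the best unit-free criterion. In shorter panels the split criterion serves to show that our bounds are sharp, and Tyler's standardization converges faster. Whenever the scales come from the donor pool, leave-one-out checks should include the donors with zero weight, since these also affect the estimate.

\begin{appendices}
\section{Technical Derivations and Proofs}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\subsection*{Normalization and two lemmas}

Write $d=T_0$ and $q=J-1$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C,c$ for positive constants that do not depend on $K$.

By Condition~\ref{c2}, $\Sigma w^*$ is a multiple of the vector of ones, so $w'\Sigma w^*=w^{*\prime}\Sigma w^*$ on $\cW$. Hence, for a suitable orthogonal matrix $O$, the map $w\mapsto O\Sigma^{1/2}w/(w^{*\prime}\Sigma w^*)^{1/2}$ takes $\cW$ onto $\{(1,s):s\in\cS\}$. Here $\cS\subset\R^q$ is a polytope with $0$ in its interior, and
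\[
\cE(w)=|s|^2 .
\]
Up to a positive factor that does not depend on $w$, we have $R_k(w)=|u_k+V_ks|$, where the $G_k=[u_k,V_k]$ are independent $d\times J$ standard Gaussian matrices. Unit-free criteria ignore these factors. Put $\rho(x)=(|G_kx|)_{k\le K}$, so that the image $\hat s$ of $\hat w$ minimizes $\rho(1,s)$ over $\cS$ in the order $\preceq$. For $K\ge J$, almost surely $\rho(x)\ne0$ for all $x\neq0$. Since $u_k$ has a bounded density and is independent of $V_k$,
\begin{equation}\label{eq:small}
\P(|u_k|\le t\|V_k\|)\le Ct^d,\qquad t>0.
\end{equation}

Let $Z(y)=\{k:y_k=0\}$ be the zero set of $y$.

\begin{lemma}\label{lem:tiers}
A unit-free criterion partitions $[0,\infty)^K\setminus\{0\}$ into finitely many ordered \emph{tiers} with the following properties.
\begin{enumerate}
\item[1)] Vectors in earlier tiers are strictly preferred. The tier of $y$ depends only on $Z(y)$, and enlarging $Z(y)$ never leads to a later tier.
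\item[2)] Each tier has a probability vector $a$ and a score
\[
\Xi(y)=c_{Z(y)}+\sum_{k\notin Z(y)}a_k\log y_k
\]
such that $y\preceq y'$ implies $\Xi(y)\le\Xi(y')$ within the tier.
\item[3)] If $y_k=0$ for some $y$ in a tier, then $a_k=0$ for that tier.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $y$ and $y'$ equivalent if $y/t\preceq y'\preceq ty$ for some $t\ge1$. By scale invariance this is an equivalence relation. Its classes are intervals of the order, and we take them as the tiers. If $Z(y)\supseteq Z(y')$, then $y\le ty'$ for large $t$, so $y\preceq ty'$. This proves 1).

Fix $y^0$ in a tier, and on that tier define $\Xi(y)=\sup\{t:e^ty^0\preceq y\}$. This is finite and respects $\preceq$, and $\Xi(e^ty^0)=t$. Let $\sigma\in(0,\infty)^K$. If $t<\Xi(y)$ and $t'<\Xi(\sigma\circ y^0)$, then
\[
e^{t+t'}y^0\preceq e^t\sigma\circ y^0\preceq\sigma\circ y .
\]
If instead $t>\Xi(y)$ and $t'>\Xi(\sigma\circ y^0)$, both comparisons are strictly reversed. Hence $\Xi(\sigma\circ y)=\Xi(y)+\Xi(\sigma\circ y^0)$. The map $\log\sigma\mapsto\Xi(\sigma\circ y^0)$ is therefore additive and nondecreasing, so it equals $\sum_ka_k\log\sigma_k$ with $a_k\ge0$. Taking all $\sigma_k$ equal gives $\sum_ka_k=1$. This proves 2) and 3): vectors with the same zero set are rescalings of each other, and if $y_k=0$, changing $\sigma_k$ leaves $\sigma\circ y$ unchanged.
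\end{proof}

Write $H(u)=I-2uu'/|u|^2$. This is a reflection, and the Hessian of $\log|u|$ is $H(u)/|u|^2$.

\begin{lemma}\label{lem:local}
Let $d\ge3$, $\eta=o(K^{-1/d})$, and $L(s)=\sum_ka_k\log|u_k+V_ks|$ for a nonrandom probability vector $a$ that depends on $K$. With probability tending to one, no $u_k+V_ks$ vanishes on $|s|\le\eta$. Uniformly on this ball,
\[
\nabla L(s)=\gamma+\Gamma s+o_p(1)|s| ,
\]
where $\Gamma=O_p(1)$ and, given $(u_k)$, $\gamma\sim N(0,\varsigma^2I_q)$ with $\varsigma^2=\sum_ka_k^2/|u_k|^2$. If $\max_ka_k\to0$, then $\Gamma\xrightarrow{p}I_q$ and $K(d-2)\varsigma^2\ge1-o_p(1)$. If all $a_k=1/K$, then $K(d-2)\varsigma^2\xrightarrow{p}1$.
\end{lemma}

\begin{proof}
By \eqref{eq:small} and a union bound, $\epsilon_K=\max_k\eta\|V_k\|/|u_k|\xrightarrow{p}0$. This gives the first claim. The gradient and Hessian at zero are
\[
\gamma=\sum_ka_k\frac{V_k'u_k}{|u_k|^2},\qquad \Gamma=\sum_ka_k\frac{V_k'H(u_k)V_k}{|u_k|^2}.
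\]
When $\epsilon_K\le1/2$, the Hessian on the ball differs from $\Gamma$ by at most $C\epsilon_K\sum_ka_k\|V_k\|^2/|u_k|^2$. The last sum has bounded mean, because $\E|u_k|^{-2}=1/(d-2)$. Since $\operatorname{tr}H(u)=d-2$, the matrices averaged in $\Gamma$ have mean $I_q$. The remaining claims follow from the weak law for weighted averages of i.i.d.\ integrable variables and from $a_k^2\ge2a_k/K-1/K^2$.
\end{proof}

\subsection*{Proofs}

\begin{proof}[Proof of Proposition \ref{p:lower} for $d\ge3$]
Let $a$ be the probability vector of the tier that contains the strictly positive vectors, and let $\eta=o(K^{-1/d})$. Outside an event of vanishing probability, $|\hat s|\le\eta$ implies that $\rho(1,\hat s)$ is strictly positive. Then $\hat s$ is an interior local minimizer of $L$, and Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:foc}
|\gamma|\le\{\|\Gamma\|+o_p(1)\}\eta .
\end{equation}
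Passing to subsequences, we may assume that $\max_ka_k$ is bounded away from zero or tends to zero. In the first case $1/|\gamma|=O_p(1)$, so $\P(|\hat s|\le\eta)\to0$ for every $\eta=o(K^{-1/d})$. This implies both claims.

Suppose that $\max_ka_k\to0$ and $d<J$. Each $V_k$ has rank $d$, so each outcome vanishes somewhere in $\cS$ with a fixed positive probability, independently across $k$. The support of $a$ grows, so with probability tending to one some outcome with $a_k>0$ can be fitted exactly. By parts 1) and 3) of Lemma~\ref{lem:tiers}, this fit lies in a strictly earlier tier than the positive vectors. Thus $\rho(1,\hat s)$ has a zero, and $\P(|\hat s|\le\eta)\to0$.

Suppose that $\max_ka_k\to0$ and $d\ge J$. Take $\eta^2=z/\{K(d-2)\}$. Then \eqref{eq:foc} implies $|\gamma|^2/\varsigma^2\le z+o_p(1)$, and the left side is exactly $\chi^2_q$. This proves the second claim, and letting $z\downarrow0$ proves the first.
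\end{proof}

For $d\le2$ the gradient has infinite variance, and the tiers with exact fits have to be compared. We use rotation invariance to reduce the problem to a near tie between two local minima, and then show that near ties are rare. The first idea is related to the bounds of Samorodnitsky and Shen (2013) on the location of the supremum of a stationary process. The second is in the spirit of the perturbation method of Chatterjee (2019).

\begin{proof}[Proof of Proposition \ref{p:lower} for $d\le2$]
Fix an integer $M\ge2$ and a number $A\ge2$. Constants may depend on both, and $K$ is large.

\emph{Step 1: reduction to a near tie.} For a set $B$ of unit vectors in $\R^J$, let $\cT(B)$ be the earliest tier met by $\rho(B)$. Let $m(B)$ be the infimum of $\Xi(\rho(x))$ over those $x\in B$ with $\rho(x)\in\cT(B)$.\footnote{For the sets used below, these quantities are defined by projections of Borel sets, so they are measurable on the completed probability space.} Take spherical caps $B_1,\dots,B_M$ of angular radius $\eta$, with centers spaced $16A^2\eta$ apart along a great circle. Let $N_i$ be the cap concentric with $B_i$ of radius $\Delta=17A^2M\eta$. It contains every $B_j$. Define
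\[
E_i=\{\cT(B_i)=\cT(N_i),\ -\infty<m(B_i)\le m(N_i)+\Delta^2\}.
\]
By rotation invariance, $E_i$ has the same probability as the analogous event $E_0$ for caps centered at $(1,0,\dots,0)$.

The event $|\hat s|\le\eta$ implies $E_0$. Indeed, the direction of $(1,\hat s)$ lies in the small cap. Each point of the large cap is the direction of some $(1,s)$ with $s\in\cS$. Normalizing $(1,s)$ preserves its tier and lowers its score by $\log|(1,s)|\in[0,\Delta^2]$, so the optimality of $\hat s$ gives $E_0$. By Bonferroni's inequality,
\begin{equation}\label{eq:bonf}
\P(|\hat s|\le\eta)\le\frac1M+\frac M2\max_{i<j}\P(E_i\cap E_j).
\end{equation}

Fix $i<j$. On $E_i\cap E_j$ we have $\cT(B_i)=\cT(B_j)$, both infima are finite, and
\[
D=m(B_i)-m(B_j)\quad\text{satisfies}\quad|D|\le\Delta^2 .
\]
Put $h=16A^2(j-i)\eta$, so that $h$, $\eta$ and $\Delta$ have the same order. Rotate the coordinates so that the two centers are $(1,0,\dots,0)$ and $(\cos h,\sin h,0,\dots,0)$, and again write $G_k=[u_k,V_k]$. Points of $B_i$ and $B_j$ are then the directions of vectors $(1,s)$ and $(1,\tilde s)$, respectively, with
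\begin{equation}\label{eq:caps}
|s|\le2\eta,\qquad|\tilde s-h\iota|\le2\eta,
\end{equation}
where $\iota$ is the first basis vector of $\R^q$.

\emph{Step 2: conditioning on the exact fits.} Call outcome $k$ \emph{near} if $|u_k|\le4h\|V_k\|$, and \emph{far} otherwise. By \eqref{eq:small}, it is near with probability $p\le Ch^d$. A far outcome has $|u_k+V_ks|\ge|u_k|/2$ on both caps. Let $\mathcal F$ be generated by the set of near outcomes and their matrices. It determines all zero sets on the two caps, and hence the tier $\cT^*=\cT(B_i\cup B_j)$ and its probability vector $a$. It also determines whether $\cT(B_i)=\cT(B_j)$ with both infima finite.

We claim that
\begin{equation}\label{eq:mass}
\E\sum_{k\text{ near}}a_k\le\frac p{1-p}.
\end{equation}
Fix a tier $\cT$ and an outcome $k$ that has positive weight in $\cT$. If $\cT^*=\cT$, this remains true when $G_k$ is replaced by any far matrix. The reason is that points in $\cT$ keep their zero sets, by part 3) of Lemma~\ref{lem:tiers}, while other points can only lose a zero. Let $U$ be the event that $\cT^*=\cT$ after such a replacement. It depends only on the other matrices, so
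\[
\P(\cT^*=\cT,\ k\text{ near})\le p\,\P(U),\qquad \P(\cT^*=\cT)\ge(1-p)\P(U).
\]
Combining these bounds, multiplying by the weight of $k$ in $\cT$, and summing over $k$ and $\cT$ proves \eqref{eq:mass}.

From now on we condition on $\mathcal F$. We may assume that $\cT(B_i)=\cT(B_j)$ with both infima finite. By \eqref{eq:mass}, we may also assume that the far outcomes have total weight at least $1/2$. All sums below run over the far outcomes. Their matrices are i.i.d., with the Gaussian law conditioned on an event of probability $1-p\to1$. Each of $m(B_i)$ and $m(B_j)$ is now the infimum, over a fixed set of $s$, of a fixed function plus $\sum_ka_k\log|u_k+V_ks|$. In particular, $D$ is locally Lipschitz in $(u_k)$.

\emph{Step 3: a direction in which $D$ increases.} Let $v=V\iota$, and call $V$ \emph{good} if $|v|\ge1/A$ and $\|V\|\le A$. Suppose that $V$ is good and $|u|\ge\beta h$, where $\beta>4A$ is a constant. For $s,\tilde s$ as in \eqref{eq:caps}, Taylor's formula gives
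\[
\nabla_u\log\frac{|u+Vs|}{|u+V\tilde s|}=\frac{H(u)V(s-\tilde s)}{|u|^2}+\text{a term of norm at most }\frac{C_0h^2A^2}{|u|^3},
\]
with $C_0$ an absolute constant. Let $n=-H(u)v/|v|$. Since $H(u)^2=I$ and $4\eta A\le h/(4A)$, choosing also $\beta\ge4C_0A^3$ yields
\begin{equation}\label{eq:slope}
n'\nabla_u\log\frac{|u+Vs|}{|u+V\tilde s|}\ge\frac{h|v|-4\eta A-C_0hA^2/\beta}{|u|^2}\ge\frac h{2A|u|^2}.
\end{equation}
For a Lipschitz function $\phi\ge0$ that vanishes on $[0,\beta h]$, define
\[
b=\phi(|u|)\,n\,1\{V\text{ good}\},\qquad
\zeta=u'b-\operatorname{div}_ub,\qquad
W=\frac{h\,\phi(|u|)}{2A|u|^2}1\{V\text{ good}\}.
\]
The field $b$ is supported strictly inside the far region, and
\[
|\zeta|\le|u|\phi(|u|)+|\phi'(|u|)|+C\phi(|u|)/|u| .
\]

When a function is perturbed, its infimum over $B_i$ rises by at least the smallest perturbation there, and its infimum over $B_j$ rises by at most the largest. Since \eqref{eq:slope} is uniform in $s$ and $\tilde s$, it follows that $b_k'\nabla_{u_k}D\ge a_kW_k$ almost everywhere. Let $\bar D$ be $D$ truncated to $[-2\Delta^2,2\Delta^2]$. Gaussian integration by parts gives $\E(b_k'\nabla_{u_k}\bar D)=\E(\bar D\zeta_k)$ and $\E\zeta_k=0$. Hence, for any $\mathcal F$-measurable $\theta_k\ge0$,
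\begin{equation}\label{eq:stein}
\E\Big[1\{|D|\le\Delta^2\}\sum_k\theta_ka_kW_k\Big]\le\E\Big[\bar D\sum_k\theta_k\zeta_k\Big]\le2\Delta^2\Big(\E\zeta^2\sum_k\theta_k^2\Big)^{1/2}.
\end{equation}

\emph{Step 4: near ties are rare.} Put $Q=1/h$ if $d=1$ and $Q=\log(1/h)$ if $d=2$. In both cases $\eta=o(r_K)$ implies $Kh^2/Q\to0$. Let $\alpha^2=\sum_ka_k^2$.

Suppose first that $\alpha^2\le h^2Q^{1/2}$. Take $\theta_k=1$ and $\phi(t)=(1-\beta h/t)_+$. Integration in polar coordinates gives
\[
\E\zeta^2\le CQ,\qquad \E W\ge chQ,\qquad \E W^2\le Ch^{d-2}.
\]
The variance of $\sum_ka_kW_k$ divided by its squared mean is thus at most $Ch^{d-2}Q^{-3/2}$, which tends to zero. So $\sum_ka_kW_k\ge chQ$ with probability $1-o(1)$, and \eqref{eq:stein} gives
\[
\P(|D|\le\Delta^2)\le o(1)+\frac{C\Delta^2(KQ)^{1/2}}{hQ}\le o(1)+C(Kh^2/Q)^{1/2}\to0 .
\]

Suppose next that $\alpha^2>h^2Q^{1/2}$. Take $\theta_k=a_k$ and $\phi(t)=(t-\beta h)_+$, so that $\E\zeta^2\le C$. If $V$ is good and $1/A\le|u|\le A$, then $W\ge h/(4A^2)$. Let $\epsilon(A)$ be the probability that a standard Gaussian matrix fails these requirements, and note that $\epsilon(A)\to0$ as $A\to\infty$. By Markov's inequality, $\sum_ka_k^2W_k\ge\alpha^2h/(8A^2)$ with probability at least $1-2\epsilon(A)-o(1)$. Now \eqref{eq:stein} gives
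\[
\P(|D|\le\Delta^2)\le2\epsilon(A)+o(1)+\frac{C\Delta^2}{\alpha h}\le2\epsilon(A)+o(1)+CQ^{-1/4}.
\]

These bounds are uniform in the conditioning. By \eqref{eq:bonf},
\[
\limsup_{K\to\infty}\P(|\hat s|\le\eta)\le1/M+M\epsilon(A).
\]
Letting $A\to\infty$ and then $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Put $r=\max[r_K,\{(\log K)/K\}^{1/2}]$. We first show that $|\hat s|=O_p(r)$.

\emph{Step 1: the candidates.} Let $\ell=\lfloor q/d\rfloor$. Almost surely no $\ell+1$ outcomes vanish at the same point, because their stacked matrix has rank $J$. Let $F$ be the set of $s\in\cS$ at which $\ell$ outcomes in $\mathbb K_1$ vanish. It is a union of at most $K^\ell$ convex pieces. On each piece, $(1,s)$ lies in a subspace of dimension $J-\ell d\le d$.

If $d\ge J$, then $F=\cS$, and we put $s_0=0$. Otherwise, select the $\ell$ outcomes in $\mathbb K_1$ with the smallest $|u_k|$. These norms are $O_p(K^{-1/d})$. The selection does not involve the $V_k$, so the selected $V_k$ stack into a standard Gaussian $\ell d\times q$ matrix, with $\ell d\le q$. The common zero $s_0$ of smallest norm is therefore $O_p(K^{-1/d})$. In either case $|s_0|=O_p(r)$, and $s_0\in F$ with probability tending to one. On that event, $\hat s$ minimizes
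\[
L(s)=\frac1{|\mathbb K_2|}\sum_{k\in\mathbb K_2}\log|u_k+V_ks|
\]
over $F$. We condition on the outcomes in $\mathbb K_1$.

\emph{Step 2: discretization.} A standard Gaussian matrix with $d$ rows and at most $d$ columns has smallest singular value below $t$ with probability at most $Ct$. This follows by considering the distance from each column to the span of the others. By a union bound, with probability tending to one we have $|u_k+V_ks|\ge K^{-\ell-2}$ and $\|V_k\|\le K$ for all $k\in\mathbb K_2$ and $s\in F$. Then $L$ is $K^{\ell+3}$-Lipschitz on each piece. Let $F_0$ consist of $s_0$ and a $K^{-\ell-4}$-net of each piece, with $|F_0|\le K^C$. Some $\tilde s\in F_0$ then satisfies
\begin{equation}\label{eq:approx}
|\tilde s-\hat s|\le1/K,\qquad L(\tilde s)\le L(s_0)+1/K .
\end{equation}

\emph{Step 3: fluctuations.} Let $X(s)=L(s)-\frac12\log(1+|s|^2)$. An increment of $X$ between points at distance at most $\theta$ is an average of i.i.d.\ symmetric variables $\xi=\log|Gx|-\log|G\tilde x|$, where $x,\tilde x$ are unit vectors with $|x-\tilde x|\le\theta$. We have $|Gx|\le|G\tilde x|+\theta|Gz|$ for a unit vector $z$ orthogonal to $\tilde x$. As in \eqref{eq:small}, it follows that
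\[
\P(|\xi|>t)\le C\min[1,\{\theta/(e^t-1)\}^d].
\]
Integrating against $\frac12(e^{t/2}-1)\,dt$ gives, for $\theta$ in a bounded range,
\[
\E\big(e^{|\xi|/2}-1-|\xi|/2\big)\le C\omega(\theta)^2,\qquad
\omega(\theta)=\begin{cases}\theta^{1/2},&d=1,\\ \theta\{\log(e+1/\theta)\}^{1/2},&d=2,\\ \theta,&d\ge3.\end{cases}
\]
Thus $\E e^{t\xi}\le\exp\{Ct^2\omega(\theta)^2\}$ for $|t|\le1/2$. By the usual exponential bound on a maximum, the largest absolute value of $N$ such increments of $X$ has mean at most
\begin{equation}\label{eq:max}
C\big[\omega(\theta)\{\log(2N)/K\}^{1/2}+\log(2N)/K\big].
\end{equation}

Take nets of the ball $|s|\le\theta$ with mesh $2^{-i}\theta$ and size at most $C2^{qi}$, for $0\le i\le\lceil\log_2\log K\rceil$, starting from $\{0\}$. Link each net point to the preceding net, and each point of $F_0$ in the ball to the last net. Summing \eqref{eq:max} over these links, and using $\omega(2^{-i}\theta)\le C2^{-i/2}\omega(\theta)$, we obtain
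\begin{equation}\label{eq:chain}
\E\max_{s\in F_0,\,|s|\le\theta}|X(s)-X(0)|\le C\Big\{\frac{\omega(\theta)}{K^{1/2}}+\frac{\log K}K\Big\}.
\end{equation}

\emph{Step 4: the rate.} By the choice of $r$, the right side of \eqref{eq:chain} at $\theta=2^jr$, $j\ge1$, is at most $C2^jr^2$. On $\cS$ we have $c|s|^2\le\frac12\log(1+|s|^2)\le|s|^2$. Suppose that $|s_0|\le Mr$ and that $j$ is large enough in terms of $M$. If $2^{j-1}r<|\tilde s|\le2^jr$, then \eqref{eq:approx} forces $X(s_0)-X(\tilde s)\ge c4^jr^2$. By \eqref{eq:chain} and Markov's inequality, this has probability at most $C2^{-j}$. Summing over $j$ gives $|\hat s|=O_p(r)$.

This proves the proposition unless $d\ge\max(3,J)$. In that case, apply Lemma~\ref{lem:local} with $a_k=1/K$ and $\eta=K^{-2/5}$. The first-order condition gives $\hat s=-\gamma+o_p(|\gamma|)$, and hence $K(d-2)|\hat s|^2\xrightarrow{d}\chi^2_q$.
\end{proof}

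\begin{proof}[Proof of Proposition \ref{p:sd}]
Let $\tilde\mu\in\R^{J+1}$ be the vector of predictors centered over all units. After centering and division by $\sigma_k$, each cross-section is $N(0,I+\tilde\mu\tilde\mu')$ on the $J$-dimensional space of vectors that sum to zero. Standardizing replaces it by a constant multiple of its direction.

For a centered Gaussian vector, the second moment matrix of the direction has the same eigenspaces as the covariance matrix and the same ordering of eigenvalues. The ratio of any two distinct eigenvalues is strictly closer to one (D\"urre, Tyler and Vogel, 2016, Section~2 and Proposition~2). Here that matrix is therefore proportional to $I+\kappa\tilde\mu\tilde\mu'$ for some $\kappa\in(0,1)$. By the law of large numbers, the averaged objective converges uniformly on $\cW$ to a positive multiple of
\[
1+|w|^2+\kappa\Big(\mu_1-\sum_{j\ge2}w_j\mu_j\Big)^2 .
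\]
Among weights that sum to one, the unique minimizer is
\[
w_j(\kappa)=\frac1J+\frac{\kappa(\mu_1-\bar\mu)(\mu_j-\bar\mu)}{1+\kappa S_\mu}.
\]
By Condition~\ref{c2}, $w^*=w(1)$. The vector $w(\kappa)$ lies between $w^*$ and the uniform weights, so it belongs to $\cW$. Hence $\hat w\xrightarrow{p}w(\kappa)\ne w^*$, and substitution gives the stated formulas.
\end{proof}

\end{appendices}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. \emph{Journal of the American Statistical Association}, 105:493--505.
\item Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. \emph{American Economic Review}, 93:113--132.
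\item Abadie, A. and Shang, Y. (2026). Synthetic control: An exact geometric formulation. arXiv:2610.26576.
\item Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47:2140--2171.
\item D\"urre, A., Tyler, D. E., and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. \emph{Statistics \& Probability Letters}, 111:80--85. arXiv:1512.02863.
\item Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. \emph{Quantitative Economics}, 12:1197--1221.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219.
\item Nash, J. F. (1950). The bargaining problem. \emph{Econometrica}, 18:155--162.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32.
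\item Roberts, K. W. S. (1980). Interpersonal comparability and social choice theory. \emph{Review of Economic Studies}, 47:421--439.
\item Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Annals of Probability}, 41:3494--3517.
\item Sun, L., Ben-Michael, E., and Feller, A. (2025). Using multiple outcomes to improve the synthetic control method. arXiv:2311.16260.
\item Tian, W., Lee, S., and Panchenko, V. (2023). Synthetic controls with multiple outcomes. arXiv:2304.02272.
\item Tsui, K.-Y. and Weymark, J. A. (1997). Social welfare orderings for ratio-scale measurable utilities. \emph{Economic Theory}, 10:241--256.
\item Tyler, D. E. (1987). A distribution-free $M$-estimator of multivariate scatter. \emph{Annals of Statistics}, 15:234--251.
\end{list}

\end{document}
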